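# The Memory Cost of a Private Synthetic Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitive stream can be protected by converting it into a private output stream, or by maintaining a small private summary. The first approach is thought to need a large memory. This motivated PrivHP, a summary whose stated worst-case Wasserstein error on $[0,1]^d$ has order $M^{-1/d}$ in memory $M$. We ask how much memory the first approach really needs.

Suppose that an $\varepsilon$-differentially private curator reads $n$ points, carries $M\le\varepsilon n$ secret bits from step to step, and may publish as much as it likes along the way. For every $d\ge2$, we show that the optimal expected error is
$$\Theta\big((\varepsilon nM)^{-1/(2d)}\big),$$
with absolute constants. This is the geometric mean of the error of a summary and the error of a curator with unlimited memory. For $d\ge3$, we also attain this rate with an algorithm that uses $O(M)$ words in total and writes the synthetic points directly to a write-only tape. The lower bound rests on a general inequality: a private transcript of any length, produced with $M$ secret bits, obeys the same expected overfitting bound as a single $M$-bit message.

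## 1. Introduction

Private synthetic data can be reused for any number of analyses at no further cost in privacy. On the cube $[0,1]^d$ with $d\ge2$, the best possible Wasserstein error has order $(\varepsilon n)^{-1/d}$. The mechanism PMM attains it by storing about $\varepsilon n$ counters [2, 3].

Holland, Camtepe, Thapa and Xue [1] study what can be done with less memory. They distinguish methods that transform the input into a private sequence from methods that keep a compact data structure, and they set the former aside because of their memory use. Their generator, PrivHP, is of the latter kind. In $M$ words, its stated error for $d\ge2$ is
$$O\left(\frac{M^{1-1/d}}{\varepsilon n}+\frac{\|\mathtt{tail}_k\|_1}{n}\,M^{-1/d}\right),$$
where $\|\mathtt{tail}_k\|_1$ counts the points outside the $k$ heaviest cells. On data without skew, this has order $M^{-1/d}$.

That loss comes from keeping the generator in memory. By the usual packing argument, a measure described by $M$ bits cannot do better, even without privacy. Synthetic data, however, can be written out while the stream is being read. A non-private algorithm then needs no memory at all, since it can copy its input. Whatever memory is still required is a cost of privacy alone, and we determine this cost.

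### 1.1 Problem and Solution

Let $\mathcal X=(X_1,\dots,X_n)$ be a stream in $\Omega=[0,1]^d$, with the $\ell_\infty$ metric, and let $\mu_{\mathcal X}$ be its empirical measure. A *curator* reads the stream once, keeps $M$ secret bits, and may publish a message at each step. The full transcript must be differentially private. The goal is to obtain from it a probability measure $\nu$ for which $\mathbb E\,W_1(\mu_{\mathcal X},\nu)$ is small.

An obvious method is to fill the memory with $m$ points, privatize them, and repeat. Each batch is then blurred at scale $m^{-1/d}$, and averaging over batches does not remove the blur. Our first algorithm instead works as follows.

1. Cut the stream into about $\sqrt{\varepsilon n/m}$ windows.
2. Associate with each window a hierarchical decomposition with about $\sqrt{\varepsilon nm}$ nodes.
3. Sample $O(m)$ of its nodes without storing it.
4. Turn each sampled node into a random cluster of points, publish these, and clear the memory.

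The decomposition is therefore much finer than any that fits in memory.

### 1.2 Main Result

Throughout, $n\ge2$ is known, $0<\varepsilon\le1$ and $\varepsilon n\ge1$. All implied constants are absolute, and $\log$ has base two.

**Theorem 1.** *There is a constant $M_0$ such that the following holds for $M\ge M_0$. For $d\ge2$, the smallest worst-case expected error of an $\varepsilon$-differentially private curator with $M$ bits is*
$$\Theta\Big(\big(\varepsilon n\cdot\min\{M,\varepsilon n\}\big)^{-1/(2d)}\Big).$$
*For $d=1$, the same lower bound holds and is attained up to a factor $O(\log^2(2\varepsilon n))$. The lower bound also holds under $(\varepsilon,\delta)$-differential privacy for $\delta\le1/(10n)$.*

In particular, matching the accuracy of PMM requires $\Omega(\varepsilon n)$ secret bits, however the output is encoded. On the other hand, a constant number of secret bits already gives error $O((\varepsilon n)^{-1/(2d)})$ for $d\ge2$.

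The curator behind Theorem 1 publishes sketches, which a reader decodes in non-secret memory. The next result needs no decoding, and so answers the problem in the form posed in [1].

**Theorem 2.** *For each integer $1\le m\le\varepsilon n$, there is a one-pass $\varepsilon$-differentially private algorithm that uses $O(m\log n)$ bits in total and writes points $\mathcal Y$ to a write-only tape, such that on every stream*
$$\mathbb E\,W_1(\mu_{\mathcal X},\mu_{\mathcal Y})=\begin{cases}O\big((\varepsilon nm)^{-1/4}\log(2\varepsilon n)\big)&d=2,\\ O\big((\varepsilon nm)^{-1/(2d)}\big)&d\ge3.\end{cases}$$
*An empty output is charged error $1$.*

For $d\ge3$, this is optimal up to a factor $O((\log n)^{1/(2d)})$.

### 1.3 Organization of the Paper

Sections 2 and 3 give background. Section 4 describes the algorithm of Theorem 2, and Section 5 proves both upper bounds. Section 6 states the overfitting inequality and develops the tools for its proof, which is in Section 7. Section 8 completes the proof of Theorem 1.

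## 2. Related Work

| Method | Output | Worst-case accuracy | Memory |
|---|---|---|---|
| PMM [2] | after the stream | $O((\varepsilon n)^{-1/d})$ | $O(\varepsilon n)$ words |
| PrivHP, as stated in [1] | after the stream | $O(m^{-1/d})$ | $m$ words |
| Theorem 2 | points, during the stream | $O((\varepsilon nm)^{-1/(2d)})$ | $O(m)$ words |
| Theorem 1, upper bound | sketches, during the stream | $O((\varepsilon nm)^{-1/(2d)})$ | $O(m)$ secret bits |
| Theorem 1, lower bound | arbitrary | $\Omega((\varepsilon nm)^{-1/(2d)})$ | $m$ secret bits |

*Table 1. Accuracy and memory for $d\ge3$ and $m\le\varepsilon n$.*

### 2.1 Private Synthetic Data

The rates without a memory constraint come from [2, 3]. Later work adapts to sparsity or intrinsic dimension [4–7], or releases data continually [8, 9]. We know of no published lower bound on the memory needed to write a synthetic stream.

Our first algorithm is related to private sampling [10]. In particular, Cheu and Nayak [11] obtain one private sample from a finite alphabet by applying randomized response to a single random record. We need many samples from each window, under pure privacy, and with perturbations that are geometrically local.

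### 2.2 Memory and Privacy

Dinur et al. [12] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [13] give an unconditional separation for user-level privacy, in which the algorithm must remember over-active users. Our bound is unconditional and tight, and each individual contributes one item.

A curator without secret memory is essentially a sequential local protocol, for which information bounds are well developed [14, 15]. Our Theorem 3 gives a bound of this kind when secret memory is allowed. Its counterpart for an $M$-bit output follows from [16]. We convert it into an error bound using the fingerprinting identity of Bun, Steinke and Ullman [17].

### 2.3 Hierarchies and Sketches

Our decomposition is a digital search tree [18], or equivalently an eager q-digest [19] of capacity one. Avoiding a privacy cost at every level of a hierarchy is also the aim of [20, 21]. Attaching statistics of the remaining stream to a sampled item goes back to Alon, Matias and Szegedy [22]. Our second algorithm uses a private Count Sketch, as in [23], and adapts the variance argument of Larsen, Pagh and Tětek [24].

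## 3. Preliminaries

### 3.1 Privacy

**Definition 1.** A curator with $M$ bits has states $S_t\in\{0,1\}^M$, where $S_0$ is fixed. At step $t$, it draws $S_t$ and a message $\Pi_t$ from a joint law that depends on $(t,X_t,S_{t-1},\Pi_1,\dots,\Pi_{t-1})$. Messages lie in any standard Borel space. The curator is $(\varepsilon,\delta)$-differentially private if its transcript $\Pi=(\Pi_1,\dots,\Pi_n)$ satisfies
$$\Pr[\Pi(\mathcal X)\in E]\le e^\varepsilon\Pr[\Pi(\mathcal X')\in E]+\delta$$
for every event $E$ and all streams $\mathcal X,\mathcal X'$ that differ in one position. We omit $\delta$ when it is zero.

This definition does not charge for the clock, for computation within a step, or for rereading the transcript. The algorithm of Theorem 2 uses none of these allowances. We assume exact sampling of biased coins and Laplace variables, and use post-processing, basic composition, group privacy and the Laplace mechanism in their standard forms. We also need a form of amplification by subsampling [25].

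**Lemma 1.** *Cut the stream into groups of $g$ positions, pad the last group with blanks, and secretly keep one uniformly random position from each group. Apply a mechanism that is $\varepsilon_0$-differentially private on sequences of points and blanks. The result is $(e^{\varepsilon_0}-1)/g$-differentially private.*

*Proof.* Let two streams differ at position $t$, and fix the choices in all other groups. Let $P_j$ and $P'_j$ be the probabilities of an event when position $j$ of the affected group is kept. They agree for $j\ne t$, and $P_t-P'_t\le(e^{\varepsilon_0}-1)\min_jP'_j$. Average over $j$. ∎

This sampling needs one secret bit, which records whether the current group has been served. If it has not, its $j$th position is kept with probability $1/(g-j+1)$.

### 3.2 Utility

Halving the coordinates of $\Omega$ cyclically gives a binary tree of cells $\Omega_\theta$. At level $l=|\theta|$, each cell has diameter $\gamma_l=2^{-\lfloor l/d\rfloor}\le2^{1-l/d}$. Put $\gamma_{-1}=1$.

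For a signed measure $\zeta$, let $\|\zeta\|_{\rm BL}$ be the supremum of $\int f\,d\zeta$ over 1-Lipschitz functions with $|f|\le1$. For probability measures on $\Omega$, we have $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm BL}$. The following estimate is standard.

**Lemma 2.** *For every $L\ge0$,*
$$\|\zeta\|_{\rm BL}\le\sum_{l=0}^L\gamma_{l-1}\sum_{|\theta|=l}|\zeta(\Omega_\theta)|+\gamma_L\,|\zeta|(\Omega).$$

*Proof.* Expand $f(x)$ as a telescoping sum over the centres of the cells that contain $x$. The term at level $l$ is constant on each cell of that level and has size at most $\gamma_{l-1}$. The remainder is at most $\gamma_L$. ∎

### 3.3 Sketching

Consider a batch of at most $m$ keys, in which key $\theta$ has frequency $f_\theta$. For $r=1,2$, choose a hash function $h_r$ into $[m]$ and a sign function $s_r$ into $\{\pm1\}$. Each is uniform and pairwise independent, and the four functions are independent.

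Let $C_r[b,s]$ count the keys with $(h_r,s_r)=(b,s)$. Each table has at most $\binom{3m}{m}$ states, so both fit in $6m$ bits. On release, we add independent Laplace noise of scale $16$ to every counter. Replacing a key by another key or a blank changes the tables by at most $4$ in $\ell_1$. The release is therefore $1/4$-differentially private for every choice of the hash functions.

To query $\theta$, choose the row $r$ with the smaller noisy load $C_r[h_r(\theta),1]+C_r[h_r(\theta),-1]$, and return
$$\hat f_\theta=s_r(\theta)\big(C_r[h_r(\theta),1]-C_r[h_r(\theta),-1]\big).$$

**Lemma 3.** *For every batch and every key, $\mathbb E\hat f_\theta=f_\theta$ and $\operatorname{Var}\hat f_\theta=O(1)$.*

The proof is in Appendix A.

## 4. A Synthetic Stream in Bounded Memory

### 4.1 Initialization

Both algorithms use the parameters
$$K=\sqrt{\varepsilon nm},\qquad R=\big\lceil\sqrt{\varepsilon n/m}\,\big\rceil,\qquad L=\lceil\log(2K)\rceil.$$
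Thus $2K\le2^L<4K$, and our target error is $K^{-1/d}$.

The first algorithm uses $R$ windows of length $T=\lfloor n/R\rfloor$ and ignores any remaining items. Put $q=\varepsilon/33$. Then
$$K/4\le\varepsilon T\le K,\qquad qT/R\le m/33,\qquad (n-RT)/n\le2/K.\tag{1}$$

### 4.2 Parsing a Window

Each item is independently *active* with probability $q$. The *digest* $A$ of a window is a multiset of nodes of the depth-$L$ tree, defined as follows. Start with the root alone, and insert the active items **from last to first**. An item takes the shallowest internal node on its path that is not yet present. If there is none, it takes a new copy of its leaf. The set of present nodes is always closed under taking parents.

**Lemma 4.** *Inserting one extra point, anywhere in the sequence, changes $A$ into $A+\{v\}$ for a node $v$ whose parent lies in $A$.*

*Proof.* The claim holds just after the extra insertion. Suppose that it holds before a further point $y$ is inserted. If $v$ is internal and $y$ takes $v$ in the shorter run, then in the longer run $y$ takes the child of $v$ on its path. The claim then holds for that child. In every other case, $y$ takes the same node in both runs. ∎

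The root and each active item are independently *selected* with probability $1/R$. We need only the nodes taken by selected items, and these can be found without storing $A$.

Fix a selected item $x$. During the construction of $A$, the present internal nodes on the path of $x$ form a prefix, of some length $F\in[L]$. Suppose that the deepest cell containing both $x$ and $y$ has level $j\le L$. Inserting $y$ changes $F$ into
$$\phi_j(F)=F+\mathbf 1\{F\le\min(j,L-1)\}.$$
We store the leaf of $x$ and a function $G:[L]\to[L]$, initially the identity. When a later active item $y$ arrives, we replace $G$ by $G\circ\phi_j$. Composing on the right accounts for the reversed order of insertion. At the end of the window, the node taken by $x$ is the node at level $G(1)$ on its path.

Each $\phi_j$ is nondecreasing, and hence so is $G$. There are at most $4^L$ such functions, so a record occupies $O(L)$ bits.

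### 4.3 Releasing a Window

A *burst* at a node $v$ is the random multiset obtained as follows.

- With probability $1/2$, return the centre of the cell of $v$.
- With probability $1/4$, return the union of two independent bursts at $v$.
- With probability $1/4$, return a burst at a uniformly random child of $v$, or at $v$ itself if $v$ is a leaf.

This branching process is subcritical, so it terminates almost surely. A burst is nonempty and lies in the cell of $v$. The law of its size $B$ does not depend on $v$, and conditioning on the first step gives
$$\mathbb EB=2,\qquad\mathbb EB^2=10,\qquad\Pr[B=1]=2/3.\tag{2}$$

> **Algorithm 1.** In each window:
> 1. Draw the active and selected items, and maintain a record for each selected item.
> 2. Run an independent burst at each selected element of $A$.
> 3. If the union of the bursts has at most $8m$ points, write it in sorted order. Otherwise write nothing.

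Every stored record and every unfinished burst yields at least one point. We may therefore abandon a window as soon as the records, unfinished bursts and finished points together number more than $8m$. This does not change the law of the output. Points are stored as node names, so the algorithm always uses $O(mL+\log n)=O(m\log n)$ bits.

## 5. Private Synthetic Data

### 5.1 Privacy

Bursts are designed so that a parent can imitate the joint output of itself and one of its children.

**Lemma 5.** *Algorithm 1 is $\varepsilon$-differentially private.*

*Proof.* Windows are disjoint and use independent randomness, and Step 3 is post-processing. It therefore suffices to consider the union of the bursts in one window.

Let $\Gamma_v$ be the law of a burst at $v$, and write $*$ for the law of an independent union. If $v$ is a child of $u$, then, as measures,
$$\Gamma_u\ge\tfrac18\Gamma_v,\qquad\Gamma_u\ge\tfrac14\Gamma_u*\Gamma_u\ge\tfrac1{32}\Gamma_u*\Gamma_v.$$
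Put $\pi=1/R$. An element $v$ of $A$ contributes a multiset with law $\Xi_v=(1-\pi)\delta_\emptyset+\pi\Gamma_v$. Since $\pi\Gamma_u\le\Xi_u$,
$$\Xi_u*\Xi_v=(1-\pi)\Xi_u+\pi(1-\pi)\Gamma_v+\pi^2\Gamma_u*\Gamma_v\le\big(9(1-\pi)+32\pi\big)\Xi_u\le32\,\Xi_u.\tag{3}$$

Fix a position $t$, and condition on which other positions are active. Let $\Lambda$ be the law of the union when $t$ is inactive. It is the convolution of $\Xi_u$ over the elements $u$ of the digest, and it does not depend on $X_t$.

By Lemma 4 and (3), the law when $t$ is active is at most $32\Lambda$. For every value of $X_t$, the overall law thus lies between $(1-q)\Lambda$ and $(1+31q)\Lambda$. Finally, $(1+31q)/(1-q)\le1+\varepsilon$. ∎

### 5.2 Utility

*Proof of Theorem 2.* Privacy and memory have been established. We bound the error in three steps.

*Step 1: the weights.* Let $Z_t$ be the size of the burst of position $t$, or zero if that position is not selected. These variables are i.i.d. Let $Z$ be the total size in a window, including any burst at the root. By (1) and (2), $\mathbb EZ\le3m$ and $\operatorname{Var}Z\le15m$. Chebyshev's inequality gives $\Pr[Z>8m]\le1/m$.

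Position $t$ contributes $w_t=Z_t\mathbf 1\{Z\le8m\}$ output points. All $w_t$ have the same mean $\bar w$, and Markov's inequality gives
$$\bar w\ge\Pr[Z_t=1]\Pr[Z-Z_t<8m]\ge\frac{2q}{3R}\cdot\frac58\ge\frac q{3R}.$$
For a set $I$ of positions in one window, write $Z_I$ and $w_I$ for the corresponding sums. Then
$$\operatorname{Var}w_I\le\mathbb E(w_I-\mathbb EZ_I)^2\le\operatorname{Var}Z_I+(\mathbb EZ_I)^2\Pr[Z>8m]\le8\,\mathbb EZ_I\le48\bar w|I|.\tag{4}$$

*Step 2: the sampling error.* Put $\kappa=\bar wRT$, so that $\kappa=\Omega(K)$ by (1). Let $\mu'$ be the empirical measure of the first $RT$ items, and let $\tilde\mu=\kappa^{-1}\sum_tw_t\delta_{X_t}$.

By (4) and the independence of the windows, $\tilde\mu(\Omega_\theta)$ has mean $\mu'(\Omega_\theta)$ and variance $O(\mu'(\Omega_\theta)/K)$. Also $\mathbb E|\tilde\mu-\mu'|(\Omega)\le2$. Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\|\tilde\mu-\mu'\|_{\rm BL}=O\Big(\sum_{l=0}^L\gamma_{l-1}\sqrt{2^l/K}+\gamma_L\Big).$$
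This is $O(K^{-1/d})$ for $d\ge3$, and $O(LK^{-1/2})$ for $d=2$.

*Step 3: the displacement.* Let $\nu=\kappa^{-1}\sum_{y\in\mathcal Y}\delta_y$. A point produced by an item lies in the cell taken by that item, and so does the item itself. A point produced by the root is extra mass, and costs at most $\gamma_0/\kappa$ in the BL norm.

Given $A$, each of its elements produces at most $2/R$ output points in expectation. A digest contains each internal node at most once, and contains at most $qT$ leaf copies in expectation. Summing over the $R$ windows gives, for $d\ge2$,
$$\mathbb E\|\nu-\tilde\mu\|_{\rm BL}\le\frac2\kappa\Big(\sum_{l<L}2^l\gamma_l+qT\gamma_L\Big)=O(K^{-1/d}).$$

By (1), $W_1(\mu',\mu_{\mathcal X})\le2/K$. Normalizing $\nu$ moves it by $|\nu(\Omega)-1|\le\|\nu-\mu_{\mathcal X}\|_{\rm BL}$. Hence the error is at most $2\|\nu-\mu_{\mathcal X}\|_{\rm BL}$, and this also holds when the output is empty. The triangle inequality completes the proof. ∎

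### 5.3 From Words to Bits

Algorithm 1 spends a word on each sample. Publishing sketches removes this cost.

**Proposition 1.** *For each integer $1\le m\le\varepsilon n$, there is an $\varepsilon$-differentially private curator with $O(m)$ bits whose expected error is $O(K^{-1/d})$ for $d\ge2$, and $O(L^2/K)$ for $d=1$.*

*Proof.* Put $N=\varepsilon n$, and let $n_\theta$ be the number of items in $\Omega_\theta$. Call $i=L-l$ the *height* of level $l$. For $0\le i\le L$, put $a_i=2^{-i/4}/7$ if $d\ge2$, and $a_i=1/(L+1)$ if $d=1$. In both cases, $\sum_ia_i\le1$ and $i+1\le1/a_i$. A height is *sketched* if $2^i<R\log(2R)$, and is *stored* otherwise.

*Sketched heights.* Keep one item from each group of $g=\lceil1/\varepsilon\rceil$ positions. With probability $a_i$, for each sketched $i$, the item becomes the key naming its cell at height $i$. With the remaining probability, it becomes a blank.

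For each batch of $m$ groups, publish fresh hash functions, build the sketch of Section 3.3, release it and clear it. This uses $O(m)$ secret bits and is $\varepsilon/2$-differentially private by Lemma 1.

For a node $\theta$ of height $i$, let $\hat n_\theta$ be $g/a_i$ times the sum of its estimates over all batches. There are at most $2N/m$ batches. Conditioning on the keys and applying Lemma 3 shows that $\hat n_\theta$ is unbiased, with
$$\operatorname{Var}\hat n_\theta\le\frac g{a_i}\,n_\theta+O\Big(\frac{g^2N}{a_i^2m}\Big).$$
By Cauchy–Schwarz,
$$E_i:=\frac1n\sum_{|\theta|=L-i}\mathbb E|\hat n_\theta-n_\theta|=O\left(\sqrt{\frac{2^{-i}}{a_iR}}+\frac{2^{-i}}{a_i}\right).$$
A sketched height satisfies $2^i/R\le i+1$. This is clear if $2^i\le R$, and otherwise $2^i/R<\log(2R)<i+1$. Hence $1/R\le2^{-i}/a_i$, and $E_i=O(2^{-i}/a_i)$.

*Stored heights.* Independently for each stored $i$, keep one item from each group of $g_i=\lceil4^{-i}/\varepsilon\rceil$ positions. Maintain the histogram of the kept items at height $i$. At the end of the stream, release it with Laplace noise of scale $8/(a_i\varepsilon g_i)$, and let $\hat n_\theta$ be $g_i$ times the noisy count.

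Lemma 1 applies with $\varepsilon_0=a_i\varepsilon g_i/4\le1/2$, and gives privacy cost at most $a_i\varepsilon/2$. These costs sum to at most $\varepsilon/2$.

The estimate is unbiased, with variance at most $(g_i-1)n_\theta+O((a_i\varepsilon)^{-2})$. Since $g_i-1\le4^{-i}/\varepsilon$ and $2^L\le4N$, we again have $E_i=O(2^{-i}/a_i)$.

This histogram has $k=2^{L-i}$ cells and total count at most $s=2\cdot4^iN$. It therefore has at most $(e(1+s/k))^k$ states. Together with its sampling bit, it occupies $O(K2^{-i}(i+\log 2R))$ bits. The sum over all stored heights is $O(K/R)=O(m)$.

*Decoding.* Let $\nu$ be a probability measure on the leaf centres that minimizes
$$\sum_{l=0}^L\gamma_{l-1}\sum_{|\theta|=l}\big|\nu(\Omega_\theta)-\hat n_\theta/n\big|.$$
This is a linear program, and $\mu_{\mathcal X}$ rounded to the leaf centres is feasible. By Lemma 2 and the triangle inequality,
$$\mathbb E\,W_1(\mu_{\mathcal X},\nu)\le2\sum_{i=0}^L\gamma_{L-i-1}E_i+2\gamma_L=O\Big(K^{-1/d}\sum_{i=0}^L\frac{2^{-i(1-1/d)}}{a_i}\Big).$$
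The last sum is $O(1)$ for $d\ge2$, and equals $(L+1)^2$ for $d=1$. ∎

## 6. Measuring Leakage

The lower bound follows from a limit on how strongly the transcript can correlate with the input. The limit does not depend on the alphabet or on the length of the messages.

**Theorem 3.** *Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a finite set $\Sigma$. Let $\Pi$ be the transcript of a $(1,\delta)$-differentially private curator with $M\ge1$ bits, where $\delta\le1/n$. If $h:\Sigma\to[-1,1]$ is chosen as a function of $\Pi$, then*
$$\mathbb E\sum_{t=1}^n\Big(h(X_t)-\sum_xP(x)h(x)\Big)\le C_0\sqrt{nM}$$
*for an absolute constant $C_0\ge1$.*

Neither privacy alone nor bounded memory alone gives a bound below order $n$. To combine them, we reveal the secret states outside a window around $X_t$. This separates the window from the rest of the stream, but it can destroy privacy, since the posterior of $X_t$ may acquire large spikes. We show that the total mass of these spikes, over all positions and all window lengths, is $O(nM)$.

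### 6.1 Quantifying the Spikes

We may assume that $P$ has full support. Let $\mathcal H_b$ be the $\sigma$-field generated by $(X_u,S_u,\Pi_u)_{1\le u\le b}$. It is trivial for $b\le0$ and equals $\mathcal H_n$ for $b>n$. States with index outside $[n]$ are taken to be constant. Definition 1 gives the following Markov property.

> **(M)** Given $(S_b,\Pi_{\le b})$, the past $\mathcal H_b$ is independent of the future $(X_u,S_u,\Pi_u)_{u>b}$.

This independence persists if we also condition on a function of the past and on a function of the future. For $r\ge1$, define
$$\mathcal F_{t,r}=\sigma(\Pi,\mathcal H_{t-r},S_{\ge t+r}),\qquad p_{t,r}(x)=\frac{\Pr[X_t=x\mid\mathcal F_{t,r}]}{P(x)},$$
$$e_{t,r}(x)=(p_{t,r}(x)-6)_+,\qquad s_{t,r}=\sum_xP(x)\,\mathbb E\,e_{t,r}(x).$$
The fields $\mathcal F_{t,r}$ decrease with $r$, and equal $\sigma(\Pi)$ for $r\ge n$. By Jensen's inequality, $\mathbb E\,e_{t,r}(x)$ is nonincreasing in $r$.

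**Lemma 6.** *We have $s_{t,r}\le2\delta$ for $r\ge n$, and $\sum_{t=1}^n\sum_{r=1}^ns_{t,r}\le4nM$.*

*Proof.* Put $a=t-r$ and $b=t+r$, and define
$$u(x)=\Pr[X_t=x\mid\Pi,X_{<t}],\qquad v(x)=\Pr[X_t=x\mid\Pi,X_{<t},S_{\le a},S_{\ge b}].$$
The conditioning in $v$ refines $\mathcal F_{t,r}$. Jensen's inequality therefore gives
$$s_{t,r}\le\mathbb E\sum_x(v(x)-2u(x))_++2\,\mathbb E\sum_x(u(x)-3P(x))_+.\tag{5}$$

For the second term, let $D=\{x:u(x)>3P(x)\}$, which is a function of $(\Pi,X_{<t})$. Replace $X_t$ in the input by an independent copy, and call the resulting set $D'$. It has the law of $D$ and is independent of $X_t$. Privacy gives
$$\mathbb E\,u(D)=\Pr[X_t\in D]\le e\Pr[X_t\in D']+\delta\le3\,\mathbb E\,P(D)+\delta.$$
The second term of (5) is thus at most $2\delta$.

For the first term, use $(z-2)_+\le z\ln z-z+1$. This holds because the right side is nonnegative, convex, and has tangent $z-e+1$ at $z=e$. Taking $z=v(x)/u(x)$ bounds the first term by $\mathbb E\,\mathrm{KL}(v\|u)$. In nats, this equals
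$$I(X_t;S_{\le a},S_{\ge b}\mid\Pi,X_{<t})=I(X_t;S_a\mid\Pi,X_{<t})+I(X_t;S_b\mid\Pi,X_{<t},S_{\le a}).\tag{6}$$
The identity follows from the chain rule, using (M) at $a$ to discard $S_{<a}$ and (M) at $b$ to discard $S_{>b}$. Both terms vanish for $r\ge n$, which proves the first claim.

Now sum (6) over $t$ and $r$. Group the first terms by $a\in[n]$. For fixed $a$, the chain rule bounds their sum over $t$ by $H(S_a)\le M$.

Group the second terms by $b\in[n]$. For fixed $b$, put $\mathcal G_t=\sigma(\Pi,X_{<t},S_{\le2t-b})$. The field $\mathcal G_{t+1}$ contains both $\mathcal G_t$ and $\sigma(X_t)$, so
$$I(X_t;S_b\mid\mathcal G_t)\le H(S_b\mid\mathcal G_t)-H(S_b\mid\mathcal G_{t+1}).$$
These terms also sum to at most $M$. The total is at most $2nM+2n^2\delta\le4nM$. ∎

### 6.2 Combining the Scales

Treating each window length separately would lose a logarithmic factor. The following variance bound avoids this loss. Its proof is in Appendix B.

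**Lemma 7.** *Let $(\mathcal H_t)_{t\in\mathbb Z}$ be a filtration. For $t\in[n]$ and $0\le j\le J$, let $\Delta_{t,j}$ be $\mathcal H_{t+2^j}$-measurable, with $|\Delta_{t,j}|\le1$ and $\mathbb E[\Delta_{t,j}\mid\mathcal H_{t-2^j}]=0$. Then*
$$\mathbb E\Big(\sum_{t,j}\Delta_{t,j}\Big)^2=O\Big(\sum_{t,j}2^j\,\mathbb E|\Delta_{t,j}|\Big).$$

## 7. Proof of Theorem 3

Fix $x\in\Sigma$ and suppress it from the notation. Put $f_{t,r}=\min\{p_{t,r},6\}$, so that $p_{t,r}=f_{t,r}+e_{t,r}$. Centre both parts by setting
$$\tilde f_{t,r}=f_{t,r}-\mathbb E[f_{t,r}\mid\mathcal H_{t-r}],\qquad\tilde e_{t,r}=e_{t,r}-\mathbb E[e_{t,r}\mid\mathcal H_{t-r}].$$
The variable $X_t$ is independent of $\mathcal H_{t-r}\subseteq\mathcal F_{t,r}$, so $\mathbb E[p_{t,r}\mid\mathcal H_{t-r}]=1$. Therefore
$$p_{t,r}-1=\tilde f_{t,r}+\tilde e_{t,r}.\tag{7}$$

Let $J=\lceil\log n\rceil$, and define
$$\Delta_{t,0}=\tilde f_{t,1},\qquad\Delta_{t,j}=\tilde f_{t,2^j}-\mathbb E[\tilde f_{t,2^{j-1}}\mid\mathcal F_{t,2^j}]\quad(1\le j\le J).$$
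These variables are bounded by $12$ in absolute value, and the tower property gives $\mathbb E[\Delta_{t,j}\mid\mathcal H_{t-2^j}]=0$.

By (M), conditioning an $\mathcal H_{t+r}$-measurable variable on $\mathcal F_{t,r}$ is the same as conditioning it on $(\mathcal H_{t-r},\Pi_{\le t+r},S_{t+r})$. The result is again $\mathcal H_{t+r}$-measurable. Applied to $\mathbf 1\{X_t=x\}$ and then to $\tilde f_{t,2^{j-1}}$, this shows that $\Delta_{t,j}$ is $\mathcal H_{t+2^j}$-measurable. Hence Lemma 7 applies to $\Delta_{t,j}/12$.

For $j\ge1$, we have $\mathbb E[p_{t,2^{j-1}}\mid\mathcal F_{t,2^j}]=p_{t,2^j}$. By (7), only the spikes remain:
$$\Delta_{t,j}=\mathbb E[\tilde e_{t,2^{j-1}}\mid\mathcal F_{t,2^j}]-\tilde e_{t,2^j},\qquad\text{so}\qquad\mathbb E|\Delta_{t,j}|\le4\,\mathbb E\,e_{t,2^{j-1}}.$$

After conditioning on $\Pi$, the sum over $j$ telescopes:
$$\Phi(x):=\sum_t\tilde f_{t,2^J}(x)=\mathbb E\Big[\sum_{t,j}\Delta_{t,j}(x)\,\Big|\,\Pi\Big].$$
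Apply Jensen's inequality and Lemma 7, and average over $x$. Since $s_{t,r}$ is nonincreasing in $r$, Lemma 6 gives
$$\sum_xP(x)\,\mathbb E\,\Phi(x)^2=O\Big(n+\sum_t\sum_{j=1}^J2^js_{t,2^{j-1}}\Big)=O\Big(n+\sum_t\sum_{r=1}^ns_{t,r}\Big)=O(nM).$$

Finally, $\mathcal F_{t,2^J}=\sigma(\Pi)$. By (7), the expectation in the theorem equals
$$\mathbb E\sum_xP(x)h(x)\Big(\Phi(x)+\sum_t\tilde e_{t,2^J}(x)\Big).$$
The first part is $O(\sqrt{nM})$ by Cauchy–Schwarz. The second is at most $2\sum_ts_{t,2^J}\le4n\delta\le4$. ∎

## 8. Proof of Theorem 1

We first apply Theorem 3 to histograms.

**Lemma 8.** *For all $n,M\ge1$, there is an alphabet of size $O(\sqrt{n\min\{M,n\}})$ with the following property. Let a curator with $M$ bits be $(1,\delta)$-differentially private, where $\delta\le0.3/n$. For every real vector $\hat\mu$ computed from its transcript, some stream satisfies $\mathbb E\|\hat\mu-\mu_{\mathcal X}\|_1\ge1/24$.*

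*Proof.* Put $k=\lceil12C_0\sqrt{nM}\rceil$.

*Case 1: $1152k\le n$.* Here $M\le n$. Use the alphabet $[k]\times\{\pm1\}$. Draw $\xi$ uniformly from $(-1,1)^k$, and draw the stream i.i.d. from
$$P_\xi(i,s)=\frac{1+s\xi_i}{2k}.$$
Let $\hat\xi_i$ be $k(\hat\mu(i,1)-\hat\mu(i,-1))$, clipped to $[-1,1]$. Then
$$\|\hat\xi-\xi\|_2^2\le2\|\hat\xi-\xi\|_1\le2k\|\hat\mu-P_\xi\|_1.\tag{8}$$

For fixed $\xi$, put $h(i,s)=\hat\xi_i(s-\xi_i)/2$. This function takes values in $[-1,1]$ and has mean zero under $P_\xi$. Since $\partial_{\xi_i}\ln P_\xi(i,s)=(s-\xi_i)/(1-\xi_i^2)$, we have
$$\mathbb E_\xi\sum_th(X_t)=\frac12\sum_i(1-\xi_i^2)\,\partial_{\xi_i}\mathbb E_\xi\hat\xi_i.$$
Integration by parts shows that the average of the right side over $\xi$ is $\mathbb E\langle\xi,\hat\xi\rangle$. By Theorem 3, this is at most $C_0\sqrt{nM}\le k/12$. Hence
$$\mathbb E\|\hat\xi-\xi\|_2^2\ge k/3-2\,\mathbb E\langle\xi,\hat\xi\rangle\ge k/6.$$
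By (8), $\mathbb E\|\hat\mu-P_\xi\|_1\ge1/12$. Since $\mathbb E\|\mu_{\mathcal X}-P_\xi\|_1\le\sqrt{2k/n}\le1/24$, the claim follows.

*Case 2: $1152k>n$.* Here $n=O(M)$, so we may use an alphabet of size $20n$. Draw the stream uniformly, and let $D$ be the set of the $2n$ largest coordinates of $\hat\mu$. Replacing $X_t$ by an independent copy gives $\Pr[X_t\in D]\le e/10+\delta<0.6$.

We claim that $\|\hat\mu-\mu_{\mathcal X}\|_1\ge\mu_{\mathcal X}(D^c)/2$. This is clear if the left side is at least $1/2$. Otherwise, fewer than $n$ symbols absent from the stream have $\hat\mu(x)\ge1/(2n)$. Then $\hat\mu<1/(2n)$ outside $D$, so each symbol of the stream outside $D$ loses at least half of its mass. This proves the claim, and the expected error is at least $0.2$. ∎

*Proof of Theorem 1.* For the upper bound, apply Proposition 1 with $m=\lfloor\min\{M/M_0,\varepsilon n\}\rfloor$, where $M_0$ is a sufficiently large constant.

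For the lower bound, take an $(\varepsilon,\delta)$-differentially private curator with $M$ bits and $\delta\le1/(10n)$. Let $\nu$ be its synthetic measure. Put $g=\lfloor1/\varepsilon\rfloor$ and $n'=\lfloor n/g\rfloor$, so that $1\le n'\le2\varepsilon n$.

Given a stream $\mathcal X'$ of length $n'$, feed each item to the curator $g$ times in succession. Then pad to length $n$ with a fixed point $z$. This defines a curator with $M$ bits on $n'$ items. By group privacy, it is $(1,eg\delta)$-differentially private, and $eg\delta\le0.3/n'$. The padded stream has empirical measure
$$\mu_{\mathcal X}=(1-\beta)\mu_{\mathcal X'}+\beta\delta_z,\qquad0\le\beta<1/2.$$

Let $k'$ be the alphabet size given by Lemma 8 for $(n',M)$. A grid provides a set $\Sigma\subset\Omega$ of $k'$ points at pairwise distance at least $\rho=(k')^{-1/d}$. We use $\Sigma$ as the alphabet. For $x\in\Sigma$, define
$$\psi_x(y)=\Big(1-\frac{2\|y-x\|_\infty}\rho\Big)_+,\qquad\hat\mu(x)=\frac{\int\psi_x\,d\nu-\beta\psi_x(z)}{1-\beta}.$$
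The functions $\psi_x$ are positive on disjoint balls, so every sum $\sum_x\pm\psi_x$ is $(2/\rho)$-Lipschitz. It follows that
$$\|\hat\mu-\mu_{\mathcal X'}\|_1\le\frac4\rho\,W_1(\mu_{\mathcal X},\nu).$$
By Lemma 8, some stream has $\mathbb E\,W_1(\mu_{\mathcal X},\nu)\ge\rho/96$. Since $k'=O(\sqrt{\varepsilon n\min\{M,\varepsilon n\}})$, the theorem follows. ∎

## 9. Conclusion

A private curator with $M\le\varepsilon n$ secret bits can resolve about $\sqrt{\varepsilon nM}$ cells, and no more. Transforming a stream therefore needs memory proportional to $\varepsilon n$ only when full accuracy is required. At smaller memory sizes, it has a better worst-case rate than any generator held in memory.

Our guarantees are worst-case, and on highly skewed data the tail bound stated in [1] can be smaller. We have not determined the optimal dependence on skew when the output is streamed. Logarithmic gaps also remain for $d=1$, and for algorithms that must write the points directly.

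## Appendix A. Proof of Lemma 3

Condition on $h_1$, $h_2$ and the noise. The loads do not depend on the signs, so the chosen row $r$ is now fixed. Let $\eta_+$ and $\eta_-$ be the noise in its two queried counters. Then
$$\hat f_\theta-f_\theta=\sum_{\theta'\ne\theta:\ h_r(\theta')=h_r(\theta)}s_r(\theta)s_r(\theta')f_{\theta'}+s_r(\theta)(\eta_+-\eta_-).$$
This has mean zero, by the pairwise independence of the signs.

Let $c_1$ and $c_2$ be the total frequencies of the other keys that collide with $\theta$ in the two rows. They are independent, and each has mean at most $1$. Let $\eta$ be the sum of the absolute values of the noise in all four queried counters.

The choice of row gives $c_r\le\min\{c_1,c_2\}+\eta$. Hence $|\hat f_\theta-f_\theta|\le\min\{c_1,c_2\}+2\eta$. Finally, $\mathbb E\min\{c_1,c_2\}^2\le\mathbb Ec_1\,\mathbb Ec_2\le1$ and $\mathbb E\eta^2=O(1)$. ∎

## Appendix B. Proof of Lemma 7

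We use Burkholder's inequality [26]: every martingale difference sequence $(D_u)$ satisfies
$$\mathbb E\Big(\sum_uD_u\Big)^4\le C\,\mathbb E\Big(\sum_uD_u^2\Big)^2$$
for an absolute constant $C$. If there are at most $N$ terms and $|D_u|\le1$, the right side is at most $CN\sum_u\mathbb E|D_u|$.

Put $V_j=\sum_t\Delta_{t,j}$ and $b_j=2^j\sum_t\mathbb E|\Delta_{t,j}|$, and fix $i\le j$. If $|s-t|\ge2^{j+1}$, then the later of $\Delta_{s,i}$ and $\Delta_{t,j}$ has mean zero given a field with respect to which the earlier is measurable. Therefore
$$\mathbb E[V_iV_j]=\sum_t\mathbb E[\Delta_{t,j}U_t],\qquad\text{where }U_t=\sum_{s:\,|s-t|<2^{j+1}}\Delta_{s,i}.$$

Split $U_t$ according to the residue of $s$ modulo $2^{i+1}$. Each class is a martingale difference sequence with at most $2^{j-i+1}$ terms. Convexity and Burkholder's inequality give
$$\mathbb EU_t^4\le(2^{i+1})^3\cdot C\,2^{j-i+1}\sum_{s:\,|s-t|<2^{j+1}}\mathbb E|\Delta_{s,i}|.$$
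Each $s$ occurs for fewer than $2^{j+2}$ values of $t$, so $\sum_t\mathbb EU_t^4=O(2^{i+2j}b_i)$. Since $|\Delta_{t,j}|^{4/3}\le|\Delta_{t,j}|$, Hölder's inequality yields
$$|\mathbb E[V_iV_j]|\le(2^{-j}b_j)^{3/4}\cdot O\big((2^{i+2j}b_i)^{1/4}\big)=O\big(2^{-(j-i)/4}(b_i+b_j)\big).$$
Summing over $i\le j$ gives $\mathbb E(\sum_jV_j)^2=O(\sum_jb_j)$. ∎
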